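# Exact Condition Numbers and Finite Error Bounds for Full Rank Linear Least Squares Residuals and Orthogonal Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real $m\times n$ least squares problem of rank $n<m$, the spectral condition number of the residual is determined exactly. It equals Grcar's upper estimate when $m\ge n+2$, and it is the norm of an explicit matrix when $m=n+1$. The condition number is then shown to govern finite perturbations. In every matrix norm that is invariant under orthogonal transformations from the left, the first order error bound holds with no higher order terms for perturbations of any size. It is attained at every size below the distance to rank deficiency. For the spectral norm and $m\ge n+2$, one formula gives the worst error for arbitrarily large simultaneous changes to the matrix and the right side. Exact expressions for the condition number are also found for all unitarily invariant norms.

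**Key words.** residual, projection, linear least squares, condition number, finite perturbation, direct rotation

## 1. Introduction

### 1.1. Purpose

An error bound for a least squares residual raises two questions. One is whether its leading coefficient can be reduced. The other is how large the perturbations may be before the leading term stops being reliable.

This paper answers both questions for full rank problems. The spectral condition number of the residual, previously known within a factor of $\sqrt2$, is evaluated exactly. Moreover, up to the distance to rank deficiency, the worst error *equals* the condition number times the size of the perturbation. The reason is an identity. Although the residual is a nonlinear function of the matrix, each finite change to it is a rotation of its derivative at a rotated perturbation. The conclusion therefore holds in every norm that ignores rotations of the columns.

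Section 2 defines the quantities to be found. Section 3 describes the results for the spectral norm and gives an example. Section 4 contains the proofs and ends with the three theorems. Section 5 measures published bounds against the exact values. Section 6 treats projections, several right sides, and columnwise perturbations.

### 1.2. Prior work

Let $A$ be a real $m\times n$ matrix of rank $n<m$ with smallest singular value $\sigma_{\min}$, and let

$$
x=\arg\min_u\|b-Au\|_2,\qquad r=b-Ax. \tag{1.1}
$$

Björck (1967) found that the sensitivity of $r$ involves only the first power of the matrix condition number. Wedin (1973, eqn. 5.4) bounded the change to $r$ using the coefficient $\|x\|_2+\|r\|_2/\sigma_{\min}$. Related bounds are in Stewart (1977), Golub and Van Loan (1996), and Higham (2002).

The closest result is that of Grcar (2010a, thm. 4.1). Before scaling, it confines the spectral condition number $\chi$ of $r$ with respect to $A$ to the interval

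$$
\frac{\chi_+}{\sqrt2}\le\chi\le\chi_+,\qquad
\chi_+=\sqrt{\|x\|_2^2+\frac{\|r\|_2^2}{\sigma_{\min}^2}}. \tag{1.2}
$$

That paper describes the exact value as having no explicit formula. It treats only infinitesimal perturbations, and it loses a further factor of up to 2 when $A$ and $b$ change together. For the solution $x$, the exact Frobenius condition number is given by Gratton (1996) and a tight spectral estimate by Grcar (2010b).

Finite perturbations of the whole projector $AA^\dagger$ have a separate literature; see Stewart and Sun (1990), and Xu (2018) for later work. Xu's lemma 2.3 is an exact identity for the Frobenius norm of the change to the projector. Those results do not determine the worst change to the projection of a given vector.

Two ingredients below are classical. The orthogonal matrix of section 4.2 is the direct rotation of Davis (1958) and Davis and Kahan (1970). The splitting of the error into two perpendicular parts is the one behind Wedin's bound (see Higham, 2002, ch. 20). With the Pythagorean theorem, that splitting already gives the coefficient $\chi_+$ for finite spectral perturbations that preserve rank, so no novelty is claimed for this inequality. The contributions here are the exact linearization, the attainment of the bounds at finite sizes, and the exact values for both cases of $m-n$, for other norms, and past the distance to rank deficiency.

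## 2. Condition numbers

### 2.1. Worst errors and condition numbers

Let $P=AA^\dagger$ be the orthogonal projection onto $\operatorname{col}(A)$, and let $P_\perp=I-P$. The problem with data $A+E$ and $b+f$ has a unique residual $\tilde r$, whatever the rank of $A+E$. Write $\Delta r(E,f)=\tilde r-r$. The derivative of this function at zero is (Grcar, 2010a, secs. 4.3–4.4)

$$
J(E,f)=P_\perp(f-Ex)-(EA^\dagger)^t r. \tag{2.1}
$$

The first term is perpendicular to $\operatorname{col}(A)$, and the second lies in $\operatorname{col}(A)$.

Given a matrix norm $\|\cdot\|$, define the worst error and its first order model by

$$
\omega(\epsilon,\delta)=\sup_{\|E\|\le\epsilon,\ \|f\|_2\le\delta}\|\Delta r(E,f)\|_2,
\qquad
\ell(\epsilon,\delta)=\max_{\|E\|\le\epsilon,\ \|f\|_2\le\delta}\|J(E,f)\|_2. \tag{2.2}
$$

The function $\ell$ is continuous and positively homogeneous. The unscaled condition number with respect to $A$, in the sense of Rice (1966), is $\chi=\ell(1,0)$. Suppose changes to $A$, $b$, $r$ are divided by positive scale factors $\mathcal A$, $\mathcal B$, $\mathcal R$. Then the separate and joint condition numbers are

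$$
\chi_r(A)=\frac{\mathcal A}{\mathcal R}\,\chi,\qquad
\chi_r(A,b)=\frac{\ell(\mathcal A,\mathcal B)}{\mathcal R}. \tag{2.3}
$$

The joint number refers to the norm $\max\{\|E\|/\mathcal A,\ \|f\|_2/\mathcal B\}$.

### 2.2. Norms for the matrix

Call a norm *left invariant* if $\|QE\|=\|E\|$ for all orthogonal $Q$. Examples are the unitarily invariant norms, their column scaled versions, and the largest 2-norm of a column. Every square matrix of spectral norm at most 1 is a convex combination of orthogonal matrices, by the singular value decomposition. Hence a left invariant norm satisfies

$$
\|ME\|\le\|M\|_2\,\|E\|. \tag{2.4}
$$

Let $d=\min\{\|E\|:\operatorname{rank}(A+E)<n\}$ be the distance to rank deficiency. For a left invariant norm,

$$
\|E\|<d\quad\text{implies}\quad\|EA^\dagger\|_2<1. \tag{2.5}
$$

Indeed, if $\|EA^\dagger\|_2\ge1$, then $\|Ey\|_2\ge\|Ay\|_2$ for some $y\ne0$. There is then an $M$ with $\|M\|_2\le1$ and $MEy=-Ay$. So $A+ME$ is rank deficient, and $d\le\|ME\|\le\|E\|$.

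Unitarily invariant norms will be normalized to agree with the spectral norm on matrices of rank one. For these norms $d=\sigma_{\min}$.

## 3. Conditioning of the least squares residual

### 3.1. The condition numbers

This section describes the results for the spectral norm; the proofs are in section 4. Here only, assume that $x$ and $r$ are nonzero, and take $\mathcal A=\|A\|_2$, $\mathcal B=\|b\|_2$, $\mathcal R=\|r\|_2$. Grcar's three parameters are

$$
\kappa_2=\frac{\|A\|_2}{\sigma_{\min}},\qquad
\cot\theta=\frac{\|Ax\|_2}{\|r\|_2},\qquad
\mathrm v=\frac{\|Ax\|_2}{\sigma_{\min}\|x\|_2}.
$$

When $m\ge n+2$ they determine both condition numbers exactly:

$$
\boxed{\chi_r(A)=\kappa_2\sqrt{1+\Big(\frac{\cot\theta}{\mathrm v}\Big)^2}}
\qquad
\boxed{\chi_r(A,b)=\sqrt{\kappa_2^2+\Big(\csc\theta+\frac{\kappa_2\cot\theta}{\mathrm v}\Big)^2}} \tag{3.1}
$$

When $m=n+1$ the first formula is replaced by

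$$
\boxed{\chi_r(A)=\frac{\|A\|_2}{\|r\|_2}\,\chi_-}
\qquad
\chi_-=\big\|\,[\,x,\ \|r\|_2A^\dagger\,]\,\big\|_2
=\sqrt{\lambda_{\max}\big(xx^t+\|r\|_2^2(A^tA)^{-1}\big)}. \tag{3.2}
$$

### 3.2. Finite perturbations

The condition numbers appear in a bound that has no remainder:

$$
\frac{\|\Delta r\|_2}{\|r\|_2}\le\chi_r(A,b)\,\varepsilon
\qquad\text{whenever}\qquad
\|E\|_2\le\varepsilon\|A\|_2,\quad\|f\|_2\le\varepsilon\|b\|_2. \tag{3.3}
$$

This holds for all $\varepsilon$. For every problem and every $\varepsilon<1/\kappa_2$, some perturbation gives equality. The same is true with $\chi_r(A)$ when $f=0$.

Larger perturbations can change the rank, and the worst error then grows more slowly. For $m\ge n+2$ and all $\epsilon,\delta\ge0$,

$$
\boxed{\omega(\epsilon,\delta)=\sqrt{\big(\delta+h(\epsilon)\big)^2+\|r\|_2^2\,\min\Big\{1,\frac{\epsilon}{\sigma_{\min}}\Big\}^2}}
\tag{3.4}
$$

where

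$$
h(\epsilon)=\min_y\big\{\|A(x-y)\|_2+\epsilon\|y\|_2\big\}. \tag{3.5}
$$

The function $h$ equals $\epsilon\|x\|_2$ for $\epsilon\le\|x\|_2/\|(A^\dagger)^tx\|_2$, a range that includes $\epsilon\le\sigma_{\min}$. It equals $\|Ax\|_2$ for $\epsilon\ge\|A^tAx\|_2/\|Ax\|_2$. The minimization (3.5) is the robust least squares problem of El Ghaoui and Lebret (1997) and Chandrasekaran et al. (1998), with right side $Ax$.

### 3.3. Conditioning example

This example adapts the one in Grcar (2010a, sec. 3.3). For $0<\epsilon<\alpha<1$, let

$$
A=\begin{bmatrix}1&0\\0&\alpha\\0&0\\0&0\end{bmatrix},\qquad
b=\begin{bmatrix}1/\alpha\\0\\1\\0\end{bmatrix},\qquad
E=\epsilon\begin{bmatrix}-s_1&0\\0&-s_2\\0&c_2\\c_1&0\end{bmatrix},
$$

where $s_1=\epsilon$, $s_2=\epsilon/\alpha$, and $c_i=\sqrt{1-s_i^2}$. Then $x=(1/\alpha,0)^t$, $\|r\|_2=1$, $\|E\|_2=\epsilon$, and $\chi_+=\sqrt2/\alpha$. The columns of $A+E$ are nonzero multiples of the orthonormal vectors $(c_1,0,0,s_1)^t$ and $(0,c_2,s_2,0)^t$. Projecting $b$ onto them gives

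$$
\Delta r=\frac{\epsilon}{\alpha}\,(s_1,\,-c_2,\,-s_2,\,-c_1)^t,\qquad
\|\Delta r\|_2=\frac{\sqrt2}{\alpha}\,\epsilon=\chi_+\,\epsilon .
$$

The bound is thus attained for every $\epsilon<\sigma_{\min}$.

Now delete the last row of $A$ and $b$, so that $m=n+1$. The value $\chi_+$ is unchanged, but the condition number falls to $\chi_-=\sqrt{1+\alpha^2}/\alpha$. As $\alpha\to0$, the ratio $\chi_+/\chi_-$ tends to $\sqrt2$. Neither limit in (1.2) can therefore be improved without using more information about the problem.

## 4. Derivation of the exact values

### 4.1. Notation

From here on, $x$ or $r$ may be zero. Call an $m\times m$ matrix $T$ a *sine matrix* if

$$
T=P_\perp TP,\qquad\|T\|_2\le1.
$$

One standard inequality will be used (Horn and Johnson, 2013, thm. 4.3.53). If $M$ and $N$ are symmetric, with eigenvalues in decreasing order, then

$$
\operatorname{tr}(MN)\le\sum_i\lambda_i(M)\,\lambda_i(N). \tag{4.1}
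$$

Equality holds when $M$ and $N$ have a common orthonormal basis of eigenvectors in that order.

### 4.2. Rotations between column spaces

For a sine matrix $T$, put $K=T-T^t$. Since $T^2=0$, we have $-K^2=T^tT+TT^t$. The two summands act on $\operatorname{col}(A)$ and on its complement, respectively. So $I+K^2$ is positive semidefinite and commutes with $P$. Define

$$
C=(I+K^2)^{1/2},\qquad U_T=C+K.
$$

The matrix $C$ commutes with $K$ and with $P$. Hence $U_T^tU_T=C^2-K^2=I$, and

$$
P_\perp U_T^tP=-T,\qquad PU_T^tP_\perp=T^t. \tag{4.2}
$$

Every subspace $S$ of dimension $n$ equals $U_T\operatorname{col}(A)$ for some sine matrix $T$. To see this, let the columns of $Q$ and $Y$ be orthonormal bases of $\operatorname{col}(A)$ and $S$. By the polar decomposition, $Y$ can be chosen so that $H=Q^tY$ is symmetric positive semidefinite. Take $T=P_\perp YQ^t$. Then $T^tT=Q(I-H^2)Q^t$ and $T^tQ=0$. It follows that $C^2Q=QH^2$, and so $CQ=QH=PY$. Therefore

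$$
U_TQ=PY+P_\perp Y=Y.
$$

### 4.3. Removal of the higher order terms

**From a finite change to a derivative.** Let $E$ and $f$ be arbitrary. The subspace $\tilde r^\perp$ contains $\operatorname{col}(A+E)$ and has dimension at least $m-1\ge n$. So there is a subspace $S$ of dimension $n$ with

$$
\operatorname{col}(A+E)\subseteq S\subseteq\tilde r^\perp .
$$

If $A+E$ has full rank, then $S$ is its column space. Write $S=U\operatorname{col}(A)$ with $U=U_T$, and put $E'=U^tE$ and $f'=U^tf$. The projection onto $S^\perp$ is $UP_\perp U^t$. It annihilates $A+E$ and maps $b+f$ to $\tilde r$.

The first of these facts and (4.2) give $0=P_\perp U^t(A+E)=-TA+P_\perp E'$. Thus

$$
P_\perp E'=TA,\qquad T=P_\perp E'A^\dagger. \tag{4.3}
$$

The second fact, with $b=Ax+r$ and (4.2), gives

$$
\begin{aligned}
U^t\Delta r(E,f)&=P_\perp U^t(Ax+r+f)-U^tr\\
&=P_\perp f'+P_\perp U^tAx-PU^tr\\
&=P_\perp f'-TAx-T^tr .
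\end{aligned} \tag{4.4}
$$

By (4.3) and $r=P_\perp r$, the last line is $J(E',f')$. Hence

$$
\Delta r(E,f)=U\,J(U^tE,\,U^tf). \tag{4.5}
$$

**From a derivative to a finite change.** Conversely, let $E'$ and $f'$ be given with $\|E'A^\dagger\|_2<1$. Then $T=P_\perp E'A^\dagger$ is a sine matrix. Put $U=U_T$, $E=UE'$, and $f=Uf'$. The matrix

$$
A+E=(I+UE'A^\dagger)A
$$

has full rank. Also $P_\perp U^t(A+E)=-TA+P_\perp E'=0$, because $A^\dagger A=I$. So $\operatorname{col}(A+E)=U\operatorname{col}(A)$. The calculation (4.4) applies to this $U$ and yields

$$
\Delta r(UE',Uf')=U\,J(E',f'). \tag{4.6}
$$

**Consequence for the worst error.** Let the norm be left invariant. Equation (4.5) shows that $\omega\le\ell$ everywhere. If $\epsilon<d$, take a maximizer $(E',f')$ for $\ell(\epsilon,\delta)$. By (2.5), equation (4.6) applies to it. Thus $\omega(\epsilon,\delta)=\ell(\epsilon,\delta)$, and the supremum is attained. The equality extends to $\epsilon=d$ because $\omega$ is nondecreasing and $\ell$ is continuous.

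### 4.4. A reduced problem for perturbations of any size

For a left invariant norm and all $\epsilon,\delta\ge0$,

$$
\omega(\epsilon,\delta)^2=\max\Big\{\big(\delta+\|TAx\|_2\big)^2+\|r\|_2^2\|T\|_2^2\ :\ T\text{ a sine matrix},\ \|TA\|\le\epsilon\Big\}. \tag{4.7}
$$

For the upper bound, (4.3) and (2.4) give $\|TA\|\le\|E\|$. In (4.4) the vectors $P_\perp f'-TAx$ and $T^tr$ are perpendicular. Their lengths are at most $\delta+\|TAx\|_2$ and $\|r\|_2\|T\|_2$.

For the lower bound, take a feasible $T$. Multiplying it on the left by an orthogonal matrix that fixes $\operatorname{col}(A)$ pointwise changes neither the constraints nor the objective. Such a matrix can carry a leading left singular vector of $T$ to the direction of $r$. So assume $\|T^tr\|_2=\|r\|_2\|T\|_2$.

Choose $f'\perp\operatorname{col}(A)$ of length $\delta$ pointing opposite to $TAx$; any direction in the complement will do if $TAx=0$. For $0<\tau<1$, let $E'=\tau TA$, so that $\|E'A^\dagger\|_2\le\tau<1$. By (4.6) there is an admissible perturbation whose squared error is

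$$
(\delta+\tau\|TAx\|_2)^2+\tau^2\|r\|_2^2\|T\|_2^2 .
$$

Letting $\tau\to1$ proves (4.7).

### 4.5. The spectral norm when $m\ge n+2$

Define

$$
h(\epsilon)=\max\{w^tAx:\ w\in\operatorname{col}(A),\ \|w\|_2\le1,\ \|A^tw\|_2\le\epsilon\},
\qquad
\eta=\min\{1,\ \epsilon/\sigma_{\min}\}. \tag{4.8}
$$

This $h$ agrees with (3.5). The infimum over $y$ of $w^tA(x-y)+\epsilon\|y\|_2$ is $w^tAx$ if $\|A^tw\|_2\le\epsilon$, and it is $-\infty$ otherwise. The minimax theorem exchanges this infimum with the maximum over the unit ball of $\operatorname{col}(A)$, which gives (3.5).

Clearly $h(\epsilon)\le\epsilon\|x\|_2$ and $h(\epsilon)\le\|Ax\|_2$. For $x\ne0$, the vectors $w=\epsilon(A^\dagger)^tx/\|x\|_2$ and $w=Ax/\|Ax\|_2$ give equality in the two ranges stated after (3.5).

The first step bounds the two terms of (4.7) separately. Let $T$ be feasible. Since $T=(TA)A^\dagger$, we have $\|T\|_2\le\eta$. For any unit vector $q$, the vector $w=T^tq$ is feasible in (4.8). So $\|TAx\|_2\le h(\epsilon)$.

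The second step attains both bounds with one $T$. Let $w$ be a maximizer in (4.8) and put $z=A^tw$. Let $v$ be a right singular vector of $A$ for $\sigma_{\min}$, and let $\Pi$ be the orthogonal projection onto the span of $z$ and $v$. For $0\le s\le1$, put

$$
G_s=(1-s)\,zz^t+s\,\epsilon^2\,\Pi .
$$

Because $\|z\|_2\le\epsilon$, we have $zz^t\preceq G_s\preceq\epsilon^2\Pi$ in the positive semidefinite order. The rank of $G_s$ is at most $2\le m-n$. Hence $G_s=F_s^tF_s$ for some $m\times n$ matrix $F_s$ with $PF_s=0$. The matrix $T_s=F_sA^\dagger$ satisfies $T_s=P_\perp T_sP$ and

$$
\|T_sA\|_2=\|F_s\|_2\le\epsilon,\qquad
\|T_sAx\|_2^2=x^tG_sx\ge(z^tx)^2=h(\epsilon)^2 .
$$

Finally, $\|T_s\|_2^2=\lambda_{\max}\big((A^\dagger)^tG_sA^\dagger\big)$ is continuous in $s$. At $s=0$ it is $\|w\|_2^2\le\eta^2$. At $s=1$ it is $\epsilon^2/\sigma_{\min}^2\ge\eta^2$, because $\Pi v=v$. So $\|T_s\|_2=\eta$ for some $s$. That $T_s$ is a sine matrix which attains both bounds, and (3.4) is proved.

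For $\epsilon\le\sigma_{\min}$, formula (3.4) also evaluates $\ell$, by section 4.3. Homogeneity then gives, for all $\epsilon$ and $\delta$,

$$
\ell(\epsilon,\delta)=\sqrt{(\delta+\epsilon\|x\|_2)^2+\epsilon^2\|r\|_2^2/\sigma_{\min}^2}. \tag{4.9}
$$

### 4.6. The case $m=n+1$ or $n=1$

Here every sine matrix has the form $T=qw^t$, with $q\perp\operatorname{col}(A)$ a unit vector and $w\in\operatorname{col}(A)$. In every unitarily invariant norm, $\|TA\|=\|A^tw\|_2$. Thus (4.7) becomes

$$
\omega(\epsilon,\delta)^2=\max\big\{(\delta+|w^tAx|)^2+\|r\|_2^2\|w\|_2^2:\ w\in\operatorname{col}(A),\ \|w\|_2\le1,\ \|A^tw\|_2\le\epsilon\big\}. \tag{4.10}
$$

If $\epsilon\le\sigma_{\min}$, the constraint $\|w\|_2\le1$ is redundant. With $\delta=0$ and $z=A^tw$, the objective is $z^t\big(xx^t+\|r\|_2^2(A^tA)^{-1}\big)z$, to be maximized over $\|z\|_2\le\epsilon$. Therefore $\chi=\chi_-$.

For general $\epsilon$ and $\delta$, let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$, with left singular vectors $u_i$. Put $\beta_i=|u_i^tb|$ and $t_i=(u_i^tw)^2$. Choosing the best signs for the $u_i^tw$ turns (4.10) into

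$$
\omega(\epsilon,\delta)^2=\max\Big\{\Big(\delta+\sum_i\beta_i\sqrt{t_i}\Big)^2+\|r\|_2^2\sum_it_i\ :\ t\ge0,\ \sum_it_i\le1,\ \sum_i\sigma_i^2t_i\le\epsilon^2\Big\}. \tag{4.11}
$$

This is a convex optimization problem, because expanding the square gives a nonnegative combination of the concave functions $1$, $\sqrt{t_i}$ and $\sqrt{t_it_j}$.

### 4.7. Other unitarily invariant norms

Assume $n\ge2$ and $m\ge n+2$. Let $\Phi(s_1,s_2)$ be the norm of a matrix with singular values $s_1,s_2,0,\dots,0$.

Apply (4.7) with $\delta=0$, $\epsilon<\sigma_{\min}$, and $TA=\epsilon F$. The constraint $\|T\|_2\le1$ is then redundant. Since $\|r\|_2\|FA^\dagger\|_2$ is the maximum of $\|Fg\|_2$ over $\|Ag\|_2\le\|r\|_2$,

$$
\chi=\max_{\|Ag\|_2\le\|r\|_2}\ \ \max_{PF=0,\ \|F\|\le1}\ \big\|F\,[x,g]\big\|_F .
$$

Let $\zeta_1\ge\zeta_2$ be the singular values of the two column matrix $[x,g]$, and let $s_1\ge s_2$ be the two largest singular values of $F$. By (4.1),

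$$
\|F[x,g]\|_F^2\le s_1^2\zeta_1^2+s_2^2\zeta_2^2 .
$$

Discarding the other singular values of $F$ cannot increase its norm, so $\Phi(s_1,s_2)\le1$. Conversely, for any such $s_1\ge s_2\ge0$, equality holds for an $F$ of rank at most 2 whose right singular vectors are the left singular vectors of $[x,g]$. Its columns can be placed in the complement of $\operatorname{col}(A)$ because $m-n\ge2$. Therefore

$$
\chi=\max_{\|Ag\|_2\le\|r\|_2}\Psi(g),\qquad
\Psi(g)^2=\max\{s_1^2\zeta_1^2+s_2^2\zeta_2^2:\ s_1\ge s_2\ge0,\ \Phi(s_1,s_2)\le1\}. \tag{4.12}
$$

For the Schatten $p$-norm, Hölder's inequality shows that $\Psi(g)$ is the Schatten $p^*$-norm of $[x,g]$, where $1/p^*=\max\{0,\ 1/2-1/p\}$. For $p\le2$ this is the spectral norm, and

$$
\chi^2=\max_{\|y\|_2=1}\ \max_{\|Ag\|_2\le\|r\|_2}\big\{(y^tx)^2+(y^tg)^2\big\}
=\max_{\|y\|_2=1}\big\{(y^tx)^2+\|r\|_2^2\,y^t(A^tA)^{-1}y\big\}=\chi_-^2 .
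$$

The search over $g$ in (4.12) can be confined to a curve. Suppose $r\ne0$ and $x$ is not perpendicular to the right singular subspace for $\sigma_{\min}$. For $0\le\mu<\sigma_{\min}^2$, put

$$
M_\mu=A^tA-\mu I,\qquad g_\mu=\|r\|_2\,\frac{M_\mu^{-1}x}{\|AM_\mu^{-1}x\|_2}.
$$

Then

$$
\chi=\sup_{0\le\mu<\sigma_{\min}^2}\Psi(g_\mu). \tag{4.13}
$$

To prove this, write the objective that defines $\Psi^2$ as $(s_1^2-s_2^2)\zeta_1^2+s_2^2(\zeta_1^2+\zeta_2^2)$. Here $\zeta_1^2$ and $\zeta_1^2+\zeta_2^2$ are the largest eigenvalue and the trace of the Gram matrix of $x$ and $g$. So $\Psi(g)$ is a nondecreasing function of $\|g\|_2$ and of $|x^tg|$.

By continuity it suffices to consider feasible $g$ with $\|g\|_2<\|r\|_2/\sigma_{\min}$. The hypothesis on $x$ makes $\|g_\mu\|_2$ tend to $\|r\|_2/\sigma_{\min}$ as $\mu\to\sigma_{\min}^2$. So either $\|g\|_2\le\|g_0\|_2$, in which case take $\mu=0$, or $\|g\|_2=\|g_\mu\|_2$ for some $\mu$. In both cases

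$$
g^tM_\mu g\le\|r\|_2^2-\mu\|g_\mu\|_2^2=g_\mu^tM_\mu g_\mu .
$$

The Cauchy–Schwarz inequality now gives

$$
(x^tg)^2\le(x^tM_\mu^{-1}x)(g_\mu^tM_\mu g_\mu)=(x^tg_\mu)^2 .
$$

Hence $\Psi(g)\le\Psi(g_\mu)$. Each $g_\mu$ is feasible, so (4.13) follows. The excluded values of $x$ are reached as limits, since (4.12) is continuous in $x$.

### 4.8. Summary of the exact values

In all three theorems, $A$ is a real $m\times n$ matrix of rank $n<m$, the vector $b$ is arbitrary, and $\chi_+$ and $\chi_-$ are as in (1.2) and (3.2). Scaled condition numbers follow from (2.3).

**Theorem 4.1 (Exact linearization).**

1. For every $E$ and $f$ there is an orthogonal $U$ with $\Delta r(E,f)=UJ(U^tE,U^tf)$.
2. For every $E'$ and $f'$ with $\|E'A^\dagger\|_2<1$ there is an orthogonal $U$ with $\Delta r(UE',Uf')=UJ(E',f')$.
3. In every left invariant norm, $\omega(\epsilon,\delta)\le\ell(\epsilon,\delta)$ for all $\epsilon,\delta\ge0$. Equality holds for $\epsilon\le d$, and the worst error is attained for $\epsilon<d$. In particular,
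$$
\max_{\|E\|\le\epsilon}\|\Delta r(E,0)\|_2=\chi\,\epsilon\qquad(0\le\epsilon<d).
$$

*Proof.* Sections 4.2 and 4.3. ∎

**Theorem 4.2 (Spectral condition numbers and worst errors).** Let $E$ be measured in the spectral norm.

1. If $m\ge n+2$, then $\chi=\chi_+$, the function $\ell$ is (4.9), and $\omega$ is (3.4) for all $\epsilon,\delta\ge0$. If also $r\ne0$, then $\omega(\epsilon,\delta)=\ell(\epsilon,\delta)$ if and only if $\epsilon\le\sigma_{\min}$.
2. If $m=n+1$, then $\chi=\chi_-$, and $\omega$ is (4.11) for all $\epsilon,\delta\ge0$.

*Proof.* Sections 4.5 and 4.6 derive the formulas. For the last claim of part 1, compare (3.4) with (4.9), using $h(\epsilon)\le\epsilon\|x\|_2$. ∎

**Theorem 4.3 (Unitarily invariant condition numbers).** Let $E$ be measured in a normalized unitarily invariant norm. If $m=n+1$ or $n=1$, then $\chi=\chi_-$. Otherwise $\chi$ is given by (4.12), and also by (4.13) when $r\ne0$ and $x$ is not perpendicular to the right singular subspace for $\sigma_{\min}$. In all cases $\chi_-\le\chi\le\chi_+$. For the Schatten $p$-norms with $1\le p\le2$, which include the Frobenius norm, $\chi=\chi_-$.

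*Proof.* Sections 4.6 and 4.7 derive the formulas. The two limits hold because every normalized unitarily invariant norm lies between the spectral norm and the Schatten 1-norm. ∎

## 5. Comparison with published bounds

Table 5.1 compares the coefficients collected by Grcar (2010a, sec. 5) with the exact ones. By Theorem 4.1, the comparison applies to finite perturbations with $\|E\|_2<\sigma_{\min}$ as well as to infinitesimal ones.

**Table 5.1.** *Published and exact coefficients for the spectral norm, with $m\ge n+2$ and $x,r\ne0$.*

| source | setting | published coefficient | exact coefficient |
|---|---|---|---|
| Wedin (1973) | $f=0$, unscaled | $\lVert x\rVert_2+\lVert r\rVert_2/\sigma_{\min}$ | $\chi_+$ |
| Stewart (1977) | $f=0$, unscaled | $\lVert b\rVert_2/\sigma_{\min}$ | $\chi_+$ |
| Golub and Van Loan (1996), Higham (2002) | joint, $\mathcal A=\lVert A\rVert_2$, $\mathcal B=\mathcal R=\lVert b\rVert_2$ | $1+2\kappa_2$ | $\sqrt{(1+\kappa_2\cos\theta/\mathrm v)^2+\kappa_2^2\sin^2\theta}$ |
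| Grcar (2010a) | $f=0$, unscaled, first order | between $\chi_+/\sqrt2$ and $\chi_+$ | $\chi_+$ |

### 5.1. The estimate of Grcar

The upper limit in (1.2) is exact when $m\ge n+2$. When $m=n+1$ it is exact only if $\chi_-=\chi_+$. The largest eigenvalue of a sum of two symmetric matrices equals the sum of their largest eigenvalues just when they share a leading eigenvector. So $\chi_-=\chi_+$ if and only if $r=0$ or $x$ lies in the right singular subspace for $\sigma_{\min}$. Section 3.3 shows that the whole factor $\sqrt2$ can be lost in the limit.

### 5.2. The earlier estimates

Wedin's coefficient exceeds the exact one by a factor of at most $\sqrt2$ when $m\ge n+2$. For $m=n+1$ the factor approaches 2 in the example of section 3.3. Stewart's coefficient is exact precisely when $\|Ax\|_2=\sigma_{\min}\|x\|_2$. The exact joint coefficient in the third row is at most $1+\kappa_2$, and the resulting bound needs no restriction on the size of the perturbations or on the rank of $A+E$.

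## 6. Discussion

### 6.1. Orthogonal projections

The change to the projection $Ax=b-r$ is $f-\Delta r$. By (4.4), it is the rotation by $U$ of

$$
TAx+(Pf'+T^tr).
$$

The two terms are perpendicular. Repeat section 4.4 with $f'$ in $\operatorname{col}(A)$ and parallel to $T^tr$, and use the matrix $T$ of section 4.5. For the spectral norm, $m\ge n+2$, and all $\epsilon,\delta\ge0$, the worst change to the projection is then

$$
\sqrt{h(\epsilon)^2+\Big(\delta+\|r\|_2\min\Big\{1,\frac{\epsilon}{\sigma_{\min}}\Big\}\Big)^2}.
$$

When $f=0$ the projection and the residual change by opposite vectors, so all the results for $\chi$ apply to both.

### 6.2. Several right sides

Block orthogonalization projects $k$ vectors at once. Let $B$ be $m\times k$, with $X=A^\dagger B$ and $R=P_\perp B$. Suppose $m-n\ge\min\{n,2k\}$ and $\epsilon<\sigma_{\min}$. Then

$$
\max_{\|E\|_2\le\epsilon,\ \|\Delta B\|_F\le\delta}\|\Delta R\|_F^2
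=(\delta+\epsilon\|X\|_F)^2+\epsilon^2\sum_{i=1}^{\min\{n,k\}}\frac{\sigma_i(R)^2}{\sigma_{n+1-i}(A)^2}. \tag{6.1}
$$

Because $A+E$ has full rank, one rotation $U$ serves all the columns in (4.4) and (4.6). The upper bound follows from (4.1) applied to $\|T^tR\|_F^2=\operatorname{tr}(RR^tTT^t)$, together with $\sigma_i(T)\le\epsilon/\sigma_{n+1-i}(A)$.

For equality, let $v_1,\dots,v_n$ be the right singular vectors of $A$. Let $V$ be the span of the columns of $X$ and of the $v_{n+1-i}$ with $i\le\min\{n,k\}$. Its dimension is at most $m-n$. Take $E'$ to vanish on $V^\perp$ and to be $\epsilon$ times an isometry from $V$ into the complement of $\operatorname{col}(A)$. Choose the isometry to send $v_{n+1-i}$ to an $i$th left singular vector of $R$; these vectors can all be taken in that complement. Then $\|E'X\|_F=\epsilon\|X\|_F$, and

$$
\|R^tE'A^\dagger\|_F^2=\sum_j\frac{\|R^tE'v_j\|_2^2}{\sigma_j(A)^2}
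$$

is at least the last term of (6.1). Take the change to $B$ of norm $\delta$, with columns perpendicular to $\operatorname{col}(A)$ and pointing opposite to $E'X$. Equation (4.6) then gives equality.

### 6.3. Columnwise and componentwise perturbations

Backward errors of the $QR$ factorization are small column by column (Higham, 2002, thm. 20.3). The matching norm, $\max_j\|Ee_j\|_2/\|Ae_j\|_2$, is left invariant. So by Theorem 4.1 its first order bound also holds without a remainder, and it is attained below the corresponding distance to rank deficiency.

The invariance hypothesis cannot be dropped. Take $A=(1,0)^t$ and $b\ne0$, and measure $E$ by its largest entry in absolute value. Equation (2.1) gives $\chi=\|b\|_2$. For $0<\epsilon<1$, the perturbation $E=(-\epsilon,\epsilon)^t$ has norm $\epsilon$, and yet

$$
\|\Delta r\|_2=\frac{\epsilon\,\|b\|_2}{\sqrt{(1-\epsilon)^2+\epsilon^2}}>\chi\,\epsilon .
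$$

## References

Å. Björck (1967). Solving linear least squares problems by Gram–Schmidt orthogonalization. *BIT* 7, 1–21.

S. Chandrasekaran, G. H. Golub, M. Gu, and A. H. Sayed (1998). Parameter estimation in the presence of bounded data uncertainties. *SIAM J. Matrix Anal. Appl.* 19, 235–252.

C. Davis (1958). Separation of two linear subspaces. *Acta Sci. Math. (Szeged)* 19, 172–187.

C. Davis and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1–46.

L. El Ghaoui and H. Lebret (1997). Robust solutions to least-squares problems with uncertain data. *SIAM J. Matrix Anal. Appl.* 18, 1035–1064.

G. H. Golub and C. F. Van Loan (1996). *Matrix Computations*, 3rd ed. Johns Hopkins University Press.

S. Gratton (1996). On the condition number of linear least squares problems in a weighted Frobenius norm. *BIT* 36, 523–530.

J. F. Grcar (2010a). Spectral condition numbers of orthogonal projections and full rank linear least squares residuals. arXiv:1003.2737. Statements and numbering are cited from the arXiv text; a corrected version appeared in *SIAM J. Matrix Anal. Appl.* 31.

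J. F. Grcar (2010b). Nuclear norms of rank 2 matrices for spectral condition numbers of full rank linear least squares solutions. arXiv:1003.2733.

N. J. Higham (2002). *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM.

R. A. Horn and C. R. Johnson (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

J. R. Rice (1966). A theory of condition. *SIAM J. Numer. Anal.* 3, 287–310.

G. W. Stewart (1977). On the perturbation of pseudo-inverses, projections and linear least squares problems. *SIAM Rev.* 19, 634–662.

G. W. Stewart and J.-G. Sun (1990). *Matrix Perturbation Theory*. Academic Press.

P.-Å. Wedin (1973). Perturbation theory for pseudo-inverses. *BIT* 13, 217–232.

X. Xu (2018). On the perturbation of an $L^2$-orthogonal projection. arXiv:1809.00200.
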